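# Less First: The Worst-Case Cost of Learning One Rank at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ regression model can be trained all at once, or as a sequence of rank-1 components, each frozen before the next begins. We ask how much accuracy the sequential route gives up when both routes get the same number of iterations. For randomly initialized alternating least squares, the worst-case comparison favors the sequential route, by an exponential margin.

With a fixed number $t\ge2$ of sweeps per component, its expected squared error exceeds the optimum by a worst-case factor of $(1+o(1))((2t-2)\ln r)^{1/(2t-2)}$. Simultaneous training loses at least $\frac12r^{1/(2t-1)}$. We also determine the worst-case factor, up to an absolute constant, for every allocation with at least two sweeps per component. No spectral gap is assumed, and the bounds do not depend on the dimensions. The last component turns out to matter most. A factor $1+\varepsilon$ costs $\Theta(r/\varepsilon)$ sweeps with a back-loaded schedule, and $\Theta(r\log\log r/\varepsilon)$ with the best equal, front-loaded or rank-agnostic one.

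> **Paper Meta-Analysis Card**
>
> **Research genesis:** Existing bounds compare sequential training with an exact solver. We compare it with simultaneous training at equal cost.
>
> **Methodology:** We count the singular values of the residual above a fixed level, and never track a singular vector.
>
> **Theoretical implications:** Component $k$ of $r$ enters the worst-case error with weight $1/(r-k+1)$.
>
> **What remains open:** Gradient descent with a fixed step size, and non-linear models.

## 1 Introduction

Sequential learning builds a model in stages, with each stage fitting what the earlier ones left unexplained. Vandchali, Liao and Kyrillidis [1] proposed low-rank linear regression as a test case for it. They bounded the effect of solving each stage inexactly, and their bound multiplies an early error by a gap-dependent factor at every later stage.

**Our setting.** Given inputs $X\in\mathbb R^{d\times n}$ and labels $Y\in\mathbb R^{m\times n}$, the procedure of [1] is
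$$Y_1=Y,\qquad (a_k,b_k)=\texttt{rank-1}(Y_k,X,t_k),\qquad Y_{k+1}=Y_k-b_ka_k^\top X .$$
Here $\texttt{rank-1}$ spends $t_k$ iterations on minimizing $\|Y_k-ba^\top X\|_F^2$, and the output is $\widehat W=\sum_{k\le r}b_ka_k^\top$. We take an iteration to be one sweep of alternating least squares (ALS).

**Motivation.** Freezing inexact components looks like a concession. In [1], simultaneous training is regarded as the more efficient option when $r$ is known, and a "more first" allocation is recommended to contain early errors. Later work describes front-loading as essential to the sequential method [2]. This suggests a question that, to our knowledge, has not been posed:

*At equal cost, how much worse is one rank at a time than all ranks at once?*

**Contributions.**

- *A Law for Every Schedule.* The worst-case approximation ratio of a schedule $(t_1,\dots,t_r)$ is given by the root of one scalar equation, up to a factor $e^{O(1/\min_kt_k)}$ (Theorem 1).
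- *An Exponential Separation.* For a fixed number $t\ge 2$ of sweeps, the sequential ratio is a power of $\log r$, whose leading constant we find. The simultaneous ratio is at least a power of $r$ (Theorem 2).
- *Optimal Allocation.* "Less first" is worst-case optimal up to constants. Front-loading costs a factor $\Theta(\log\log r)$, and so does not knowing the rank (Corollary 1).
- *Generalization.* We obtain gap-free recovery bounds for noiseless and noisy labels (Theorem 3).

## 2 Background

For a positive semidefinite (PSD) matrix $K$, let $\mu_1(K)\ge\mu_2(K)\ge\cdots$ be its eigenvalues, and let $N_K(y)$ count those exceeding $y$. We pad matrices with zero eigenvalues when convenient. We write $H_r=\sum_{s\le r}1/s$. The letters $C,C_1,C_2,\dots$ denote absolute constants. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries.

**Problem setup.** The matrix $X$ has full row rank and $Y$ is arbitrary. Let $\Pi$ be the orthogonal projector onto the row space of $X$. The benchmark is
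$$\mathrm{OPT}_r=\min_{\operatorname{rank}W\le r}\|Y-WX\|_F^2 .$$

**Solutions.** We compare two algorithms. Degenerate least-squares problems are given their minimum-norm solution.

> **Algorithm 1 (Sequential ALS).** Set $Y_1=Y$. For $k=1,\dots,r$:
> 1. Draw a fresh Gaussian $b\in\mathbb R^m$.
> 2. Repeat $t_k$ times: minimize $\|Y_k-ba^\top X\|_F$ over $a$, and then over $b$.
> 3. Set $(a_k,b_k)=(a,b)$ and $Y_{k+1}=Y_k-b_ka_k^\top X$.

> **Algorithm 2 (Simultaneous ALS).** Draw a Gaussian $B\in\mathbb R^{m\times r}$. Repeat $t$ times: minimize $\|Y-BAX\|_F$ over $A$, and then over $B$. Return $\widehat W=BA$.

In products of the data with a vector, one sweep of Algorithm 2 costs as much as $r$ rank-1 sweeps. The two costs are therefore $\sum_kt_k$ and $rt$. When $XX^\top=I$, a rank-1 sweep consists of the two gradient updates of [1], applied in turn with step sizes $\|b\|_2^{-2}$ and $\|a\|_2^{-2}$.

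**Learning rank-1 subspaces sequentially.** A *stage with exponent $q$* maps a PSD matrix $M$ to $PMP$, where
$$P=I-vv^\top,\qquad v=\frac{M^{q/2}g}{\|M^{q/2}g\|_2},\qquad g\text{ Gaussian}.$$
It maps $0$ to $0$. Throughout, $q_k=2t_k-1$, and $s_k=r-k+1$ is the number of stages that remain when stage $k$ begins.

**Lemma 1.** *Let $Z_k=Y_k\Pi$ and $M_k=Z_k^\top Z_k$. Given the past, $M_{k+1}$ is distributed as the result of a stage with exponent $q_k$ applied to $M_k$. Moreover,*
$$\|Y-\widehat WX\|_F^2=\|Y-Y\Pi\|_F^2+\operatorname{tr}M_{r+1},\qquad \mathrm{OPT}_r=\|Y-Y\Pi\|_F^2+\sum_{j>r}\mu_j(M_1).$$

**Definition 1 (Worst-case ratio).** Let $\rho(t_1,\dots,t_r)$ be the least $\rho$ such that Algorithm 1 satisfies $\mathbb E\|Y-\widehat WX\|_F^2\le\rho\cdot\mathrm{OPT}_r$ for all data in all dimensions. Define $\rho_{\rm sim}(r,t)$ in the same way for Algorithm 2.

Since $\rho\ge1$, Lemma 1 reduces upper bounds on $\rho$ to comparing $\mathbb E\operatorname{tr}M_{r+1}$ with $T:=\sum_{j>r}\mu_j(M_1)$.

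**Related works.** The bounds of [1], and those of [3] for PCA, need gaps between consecutive singular values and grow exponentially with $r$. Allen-Zhu and Li [4] gave a gap-free analysis of deflation by projection. Their iteration count per component grows logarithmically with the dimension and the condition number. Jambulapati et al. [5] proved that such deflation preserves a relative guarantee on the *captured* energy. That does not give a relative guarantee on the residual, which can be far smaller.

*Randomized range finders.* Algorithm 2 is randomized subspace iteration without oversampling; see [9, 10] for upper bounds and [11] for worst-case examples. Up to transposition, Algorithm 1 is the deflated power scheme of [6, 7] with block size one. Martinsson and Voronin [6, Proposition 4.1] showed that the sequential and simultaneous schemes coincide for $t=1$. Liu and Yu [8] gave gap-dependent bounds for larger $t$. We know of no earlier separation of the two schemes, and of no matching bounds for unequal schedules.

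*Krylov methods.* Meyer, Musco and Musco [12] showed that a single starting vector can compete with a block, with a logarithmic dependence on the gaps. Krylov methods reach the ratio $1+\varepsilon$ with $\widetilde O(r/\varepsilon^{1/3})$ products [13]. They optimize jointly over a space of dimension larger than $r$, so they fall outside the procedure studied here.

## 3 Error propagation during training

Fix a schedule with every $t_k\ge2$, and put $q=\min_kq_k\ge3$. Define
$$G(x)=\bigl(1+(q-1)(1-x)\bigr)\sum_{k=1}^r\frac{x^{2t_k-2}}{r-k+1},\qquad 0\le x\le1. \tag{1}$$
The function $f(x)=(1+(q-1)(1-x))x^{q-1}$ has derivative $q(q-1)x^{q-2}(1-x)$. Hence $G(x)=f(x)\sum_kx^{q_k-q}/s_k$ increases strictly from $0$ to $H_r\ge1$. Let $\theta\in(0,1]$ be the unique solution of $G(\theta)=1$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $r$ and every schedule with all $t_k\ge2$,*
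$$\frac{e^{-14/q}}{\theta}\ \le\ \rho(t_1,\dots,t_r)\ \le\ \frac{e^{C/q}}{\theta}.$$
*The lower bound is witnessed by noiseless data $Y=W^\star X$ of rank $r+1$.*

The proof is in Appendix A. Since $1=G(\theta)\le q\theta^{q-1}H_r$, we always have
$$1/\theta\le(qH_r)^{1/(q-1)}. \tag{2}$$

**Remark 1.** In (1), the first component has weight $1/r$ and the last has weight $1$. By the rearrangement inequality, sorting a schedule into nondecreasing order never increases $1/\theta$. Informally, the first stage succeeds if it finds any direction in an $r$-dimensional subspace, because later stages collect the others. The last stage has only one direction left to find.

**Theorem 2.** *Fix $t\ge2$. As $r\to\infty$,*
$$\rho(t,\dots,t)=(1+o(1))\bigl((2t-2)\ln r\bigr)^{1/(2t-2)}.$$
*In contrast, for all $r,t\ge1$,*
$$\rho_{\rm sim}(r,t)\ge\tfrac12\bigl(1+r^{1/(2t-1)}\bigr).$$

The proof is in Appendix C. With two sweeps, the comparison is $\sqrt{2\ln r}$ against $r^{1/3}/2$.

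One attraction of the sequential method in [1] is that the rank can be chosen during training. This calls for a schedule that is accurate wherever it stops, which is the third case below.

**Corollary 1.** *Let $r\ge32$ and $0<\varepsilon\le1$. The least total cost that guarantees a ratio of $1+\varepsilon$ is as follows, with absolute implied constants.*

| Method | Total cost |
|---|---|
| (a) Sequential, any schedule | $\Theta(r/\varepsilon)$ |
| (b) Sequential, $t_1\ge\dots\ge t_r$ ("equal" or "more first") | $\Theta(r\ln\ln r/\varepsilon)$ |
| (c) Sequential, ratio $1+\varepsilon$ at every rank $r'\le r$ | $\Theta(r\ln\ln r/\varepsilon)$ |
| (d) Simultaneous | at least $r\ln r/(4\varepsilon)$ |

*The order in (a) is attained by the "less first" schedule $t_k=\lceil\frac8\varepsilon(c+\ln\frac r{r-k+1})\rceil$, where $c$ is an absolute constant.*

**Remark 2.** The schedule $t_k=2+\lfloor\ln(r/s_k)\rfloor$ costs at most $3r$. It has $2t_k-2\ge1+\ln(r/s_k)$, so $G(1/3)\le1$, and its ratio is bounded uniformly in $r$. At cost $3r$, equal allocation has ratio asymptotic to $(4\ln r)^{1/4}$, and simultaneous training has ratio at least $r^{1/5}/2$.

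## 4 Generalization of sequential rank-1 updates

Let $\kappa(X)=\sigma_{\max}(X)/\sigma_{\min}(X)$, and let $\rho$ and $q$ be as in Theorem 1.

**Theorem 3.** *(Noiseless labels.) If $Y=W^\star X$, with $W^\star$ of any rank, then*
$$\mathbb E\|W^\star-\widehat W\|_F^2\le\rho\,\kappa(X)^2\sum_{j>r}\sigma_j(W^\star)^2 .$$
*(Noisy labels.) If $Y=W^\star X+\mathcal E$, where $\operatorname{rank}W^\star\le r\le\min(m,d)$ and $\mathcal E$ has independent $\mathcal N(0,\nu^2)$ entries, then*
$$\mathbb E\|W^\star-\widehat W\|_F^2=O\!\left(\rho\cdot\min(m,d)^{5/(2q)}\cdot\frac{\nu^2r(m+d)}{\sigma_{\min}(X)^2}\right).$$

Neither bound restricts the gaps or the noise level. By (2), the first two factors in the noisy bound are $O(1)$ once $q\ge\ln\min(m,d)$. Corollary 1 and Theorem 3 are proved in Appendix D.

## 5 Limitations

Our results are worst-case statements about ALS in exact arithmetic, with both methods held to rank $r$. They do not say that the sequential method wins on every instance, or against a method that trains extra components and then truncates. They do not contradict the experiments of [1], which favor front-loading on particular data with gradient-based training. Our cost model gives no credit for parallelism. The constant $C$ is not optimized, and we report no experiments.

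## 6 Conclusion

For ALS, freezing one component at a time improves the worst-case dependence on the rank from polynomial to polylogarithmic. Giving more iterations to later components removes that dependence. Two directions remain:

- *Fixed Step Sizes:* Does a law like (1) hold for plain gradient descent, where deflation is no longer a projection?
- *Intermediate Blocks:* How does the ratio change when several components are trained per stage?

## References

1. M. A. Vandchali, F. Liao, A. Kyrillidis. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.
2. B. Su, F. Liao, A. Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.
3. F. Liao, J. L. Kim, C. Barnum, A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. ICML, 2024.
4. Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS, 2016.
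5. A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, K. Tian. Black-box $k$-to-1-PCA reductions: Theory and applications. COLT, 2024.
6. P.-G. Martinsson, S. Voronin. A randomized blocked algorithm for efficiently computing rank-revealing factorizations of matrices. arXiv:1503.07157, 2015.
7. T.-L. Lee, T.-Y. Li, Z. Zeng. A rank-revealing method with updating, downdating, and applications. Part II. SIAM J. Matrix Anal. Appl. 31, 2009.
8. Q. Liu, Y. Yu. Efficient adaptive randomized algorithms for fixed-threshold low-rank matrix approximation. arXiv:2508.07553, 2025.
9. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review 53, 2011.
10. C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.
11. R. Witten, E. Candès. Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. Algorithmica 72, 2015.
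12. R. Meyer, C. Musco, C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. SODA, 2024.
13. A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.
14. G. H. Golub. Some modified matrix eigenvalue problems. SIAM Review 15, 1973.
15. L. H. Loomis. A note on the Hilbert transform. Bull. Amer. Math. Soc. 52, 1946.
16. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. 1317, 1988.

## A Proof of Theorem 1

**Proof overview.** Fix a level, say $1$. While a constant fraction of $s_k$ eigenvalues lie above it, the small eigenvalues grow slowly. Once that fails, the remaining stages outnumber the large eigenvalues, and a comparison with a one-shot Gaussian sketch suffices. Integrating over the level gives the upper bound. The lower bound comes from an instance on which the dynamics are one-dimensional.

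We first state five lemmas, which are proved in Appendix B. Lemma 2 is a counting form of the classical secular equation [14].

**Lemma 2.** *Let $M$ be PSD, $v$ a unit vector, $P=I-vv^\top$, $M'=PMP$ and $F(y)=v^\top(M-yI)^{-1}v$. For all but finitely many $y>0$,*
$$N_{M'}(y)=N_M(y)-1+\mathbf 1\{F(y)<0\}.$$
*Consequently, for $\ell\ge1$ and any nondecreasing Lipschitz $\varphi$ with $\varphi(0)=0$,*
$$\sum_{j>\ell-1}\varphi(\mu_j(M'))=\sum_{j>\ell}\varphi(\mu_j(M))+\int_0^{\mu_\ell(M)}\varphi'(y)\mathbf 1\{F(y)<0\}\,dy. \tag{3}$$

**Lemma 3.** *Let $q'\ge q\ge3$, $\theta\in(0,1]$, $\ell\ge1$ and $\varphi(y)=\min\{1,(y/\theta)^q\}$. Suppose $N_M(1)\ge3$, and let $M'$ result from $M$ by a stage with exponent $q'$. Then*
$$\mathbb E\sum_{j>\ell-1}\varphi(\mu_j(M'))\le\left(1+\frac{2(1+(q-1)(1-\theta))\theta^{q'-1}}{N_M(1)-2}\right)\sum_{j>\ell}\varphi(\mu_j(M)).$$

For PSD $K$ and a matrix $\Omega$, define the Schur complement $K/\Omega$ by
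$$z^\top(K/\Omega)z=\min_c\,(z-\Omega c)^\top K(z-\Omega c).$$
It is monotone in $K$, and it satisfies $K/\Omega\preceq K$ and $(K/g)/\Omega=K/[g,\Omega]$. It equals $K^{1/2}QK^{1/2}$, where $Q$ projects onto
$$\mathcal U=\{u:\Omega^\top K^{1/2}u=0\}.$$
So $K/\Omega$ has the same eigenvalues as $QKQ$. In the next three lemmas, $\Omega$ is Gaussian with $s\ge1$ columns.

**Lemma 4.** *Suppose that $s$ stages, all with exponent at least $q\ge1$, take $M$ to $M_{\rm out}$. Let $K$ be $M^q$ with its $n_0\ge0$ largest eigenvalues replaced by zero. For every $y>0$, the count $N_{M_{\rm out}}(y)$ is stochastically dominated by $n_0+N_{K/\Omega}(y^q)$.*

**Lemma 5.** *For $x>0$ put $D_K(x)=\sum_i\frac{2\mu_i(K)}{\mu_i(K)+x}$. If $D_K(x)\le(1-\delta)s$ with $\delta\in(0,1)$, then $\mathbb P(\|K/\Omega\|_2>x)\le2e^{-\delta^2s/8}$.*

**Lemma 6.** *Let $S=\sum_{j>s}\min\{1,\mu_j(K)\}$. If $s\le23$ or $N_K(1)\le s/4$, then $\mathbb EN_{K/\Omega}(16)\le C_1(S+S^{2/5})$.*

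### A.1 The upper bound and a generalized theorem

We prove a bound on the whole residual spectrum.

**Theorem 4.** *In the setting of Theorem 1, let $\alpha=2q/5$. There is an absolute constant $C_3$ such that, with $\Lambda=C_3^{1/q}/\theta$, for all $x>0$,*
$$\mathbb EN_{M_{r+1}}(x)\le\sum_{j>r}\min\left\{1,\left(\frac{\Lambda\mu_j(M_1)}x\right)^{\alpha}\right\}.$$

For $a\ge0$ we have
$$\int_0^\infty\min\{1,(a/x)^\alpha\}\,dx=\frac{\alpha}{\alpha-1}\,a\le\Bigl(1+\frac{15}q\Bigr)a\le6a. \tag{4}$$
Integrating Theorem 4 therefore gives $\mathbb E\operatorname{tr}M_{r+1}\le(1+15/q)\Lambda T$. This is the upper bound of Theorem 1.

*Proof of Theorem 4.* Let $\mathcal F_k$ be the history before stage $k$. Take $\varphi$ as in Lemma 3, fix an integer $n_0\ge0$, and set
$$S_k=\sum_{j>s_k+n_0}\varphi(\mu_j(M_k)),\qquad \tau=\min\{k:s_k\le23\text{ or }N_{M_k}(1)\le s_k/4\}.$$
Then $\tau\le r$ is a stopping time. On $\{k<\tau\}$ we have $N_{M_k}(1)-2\ge s_k/6$, so Lemma 3 gives
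$$\mathbb E[S_{k+1}\mid\mathcal F_k]\le(1+12\gamma_k)S_k,\qquad \gamma_k=\frac{(1+(q-1)(1-\theta))\theta^{q_k-1}}{s_k}.$$
Thus $S_k/\prod_{i<k}(1+12\gamma_i)$, stopped at $\tau$, is a supermartingale. Since $\sum_k\gamma_k=G(\theta)=1$, we get $\mathbb ES_\tau\le e^{12}S_1$.

Condition on $\mathcal F_\tau$, and apply Lemma 4 to the remaining $s_\tau$ stages. The resulting matrix $K$ satisfies the hypothesis of Lemma 6. It has $S\le S_\tau$ because $\theta\le1$. Hence, for an absolute constant $C_2$,
$$\mathbb EN_{M_{r+1}}(16^{1/q})\le n_0+C_1\mathbb E\bigl(S_\tau+S_\tau^{2/5}\bigr)\le n_0+C_2\sum_{j>r+n_0}\Bigl(\frac{\mu_j(M_1)}\theta\Bigr)^{\alpha}.$$
The last step uses Jensen's inequality, the subadditivity of $z\mapsto z^{2/5}$, and $\varphi\le\varphi^{2/5}$.

Choose $n_0$ to be the number of $j>r$ with $C_2(\mu_j(M_1)/\theta)^\alpha\ge1$. The right side becomes $\sum_{j>r}\min\{1,C_2(\mu_j(M_1)/\theta)^\alpha\}$. Stages commute with scaling, so we may apply this bound to $16^{1/q}M_1/x$. The theorem follows with $C_3=16C_2^{5/2}$. ∎

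### A.2 The lower bound

Choose $Y=W^\star X$ so that the nonzero eigenvalues of $M_1$ are $1$, repeated $r$ times, and $\lambda_1\in(0,1)$. Then $\mathrm{OPT}_r=\lambda_1$.

Suppose the nonzero eigenvalues of $M_k$ are $s_k$ ones and $\lambda_k$. A stage lowers the rank by one and keeps $s_k-1$ of the ones. It lowers the trace by $v^\top M_kv$. The remaining eigenvalue is therefore
$$\lambda_{k+1}=\lambda_k+(1-\lambda_k)\frac{\lambda_k^{q_k}g^2}{\lambda_k^{q_k}g^2+\chi^2_{s_k}}\ \ge\ \lambda_k+(1-\lambda_k)\lambda_k^{q_k}\zeta_k. \tag{5}$$
Here $g\sim\mathcal N(0,1)$ is independent of $\chi^2_{s_k}$, and $\zeta_k=g^2/(g^2+\chi^2_{s_k})$. The $\zeta_k$ are independent $\mathrm{Beta}(\frac12,\frac{s_k}2)$ variables, so
$$\mathbb E\zeta_k=\frac1{s_k+1},\qquad\sum_k\operatorname{Var}\zeta_k\le\sum_{s\ge1}\frac2{(s+1)^2}<2. \tag{6}$$
The sequence $\lambda_k$ is nondecreasing, and $\rho\ge\mathbb E\lambda_{r+1}/\lambda_1$.

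Put $\bar\lambda=1-\frac1{q-1}\ge e^{-3/q}$. If $e^{10/q}\theta>\bar\lambda$, then $e^{-14/q}/\theta<1$ and there is nothing to prove. Otherwise take $\lambda_1=e^{10/q}\theta$.

Let $h=1/f$, with $f$ as in Section 3. Direct differentiation gives
$$\frac{xf'(x)}{f(x)}=\frac{q(q-1)(1-x)}{1+(q-1)(1-x)},\qquad -h'(x)=\frac{q(q-1)(1-x)}{(1+(q-1)(1-x))^2x^q}.$$
The first expression is at least $q/2$ for $x\le\bar\lambda$. Hence $1\ge f(\lambda_1)\ge e^5f(\theta)\ge128f(\theta)$.

*Each stage lowers $h$.* Suppose $\lambda=\lambda_k\le\bar\lambda$, and put $\Delta=\frac12(1-\lambda)\lambda^{q_k}\zeta_k$. For $x\in[\lambda,\lambda+\Delta]$ we have
$$1-x\ge\tfrac12(1-\lambda),\qquad 1+(q-1)(1-x)\le2(q-1)(1-\lambda),\qquad (x/\lambda)^q\le e^{q(1-\lambda)\lambda^{q-1}/2}\le2.$$
So $-h'(x)\ge1/(16(1-\lambda)\lambda^q)$ on this interval. By (5) and $\lambda\ge\theta$,
$$h(\lambda_k)-h(\lambda_{k+1})\ge\theta^{q_k-q}\zeta_k/32 .$$

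*The chain passes $\bar\lambda$.* Let $R=\sum_k\theta^{q_k-q}\zeta_k$. The equation $G(\theta)=1$ says that $\sum_k\theta^{q_k-q}/s_k=h(\theta)$. By (6), $\mathbb ER\ge h(\theta)/2$ and $\operatorname{Var}R\le2$. If $\lambda_{r+1}\le\bar\lambda$, then summing the last display gives $R\le32h(\lambda_1)\le h(\theta)/4$. Chebyshev's inequality yields
$$\mathbb P(\lambda_{r+1}\le\bar\lambda)\le32f(\theta)^2\le f(\theta)/4 .$$
With $y=(q-1)(1-\theta)$, we have $(q-1)(1-\theta)f(\theta)\le y(1+y)e^{-y}\le1$. Since $\lambda_{r+1}\ge\theta\bar\lambda$ always,
$$\mathbb E\lambda_{r+1}\ge\bar\lambda\Bigl(1-\frac{(1-\theta)f(\theta)}4\Bigr)\ge\bar\lambda\Bigl(1-\frac1{4(q-1)}\Bigr)\ge e^{-4/q}.$$
Dividing by $\lambda_1$ completes the proof of Theorem 1. ∎

## B Missing proofs from Section 2 and Appendix A

### B.1 Proof of Lemma 1

Assume $Z_k\ne0$, since otherwise the stage does nothing. The two least-squares steps give
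$$X^\top a=\frac{Z_k^\top b}{\|b\|_2^2},\qquad\text{and then}\qquad b=\frac{Z_kX^\top a}{\|X^\top a\|_2^2}.$$
After $t_k$ sweeps from $b^{(0)}$, we thus have $b_ka_k^\top X=Z_kvv^\top$, where $v$ is the unit vector along $M_k^{t_k-1}Z_k^\top b^{(0)}$. The latter vector has law $\mathcal N(0,M_k^{2t_k-1})$, and $Z_{k+1}=Z_k(I-vv^\top)$. The two identities follow from Pythagoras and the Eckart–Young theorem. ∎

### B.2 Proof of Lemma 2

Exclude the eigenvalues of $M$ and the finitely many zeros of $F$. Let $u=(M-yI)^{-1}v$. Since $v^\top u=F(y)\ne0$, the space is the direct sum of $v^\perp$ and the line through $u$. The two summands are orthogonal for the form $M-yI$, whose value at $u$ is $F(y)$. Sylvester's law of inertia gives the first claim.

For (3), write $\sum_{j>\ell}\varphi(\mu_j(M))=\int_0^\infty\varphi'(y)(N_M(y)-\ell)_+\,dy$, and likewise for $M'$ with $\ell-1$. The difference $(N_{M'}(y)-\ell+1)_+-(N_M(y)-\ell)_+$ is $1$ when $F(y)<0$ and $N_M(y)\ge\ell$. It is $0$ otherwise. ∎

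### B.3 Proof of Lemma 3

Work in an eigenbasis of $M$, so that $F(y)$ has the sign of $\sum_i\mu_i^{q'}g_i^2/(\mu_i-y)$. Let
$$I=\{i:\mu_i>1\},\quad J=\{j>\ell:\mu_j<\theta\},\quad \xi=\sum_{i\in I}g_i^2,\quad \omega=\sum_{j\in J}\mu_j^{q'}g_j^2 .$$
The sets $I$ and $J$ are disjoint, so $\xi$ and $\omega$ are independent. Let $E$ be the set of $y\in(0,\min\{\theta,\mu_\ell\})$ with $F(y)<0$.

Fix $a\in[0,\theta)$ and $y\in E\cap(a,\theta)$. Every index outside $J$ contributes a nonnegative term to $F(y)$. For $i\in I$, Bernoulli's inequality gives $(\mu_i-y)/\mu_i^{q'}\le1-a+1/q$. Therefore
$$\sum_{j\in J}\frac{\mu_j^{q'}g_j^2}{y-\mu_j}>\frac\xi{1-a+1/q}.$$
By Boole's identity (Fact 1 in Appendix E), $|E\cap(a,\theta)|\le(1-a+1/q)\,\omega/\xi$.

On $(0,\theta)$ we have $\varphi'(y)=\int_0^y\varphi''(a)\,da$ with $\varphi''\ge0$. Hence
$$\int_E\varphi'=\int_0^\theta\varphi''(a)\,|E\cap(a,\theta)|\,da\le\frac\omega\xi\int_0^\theta\varphi''(a)\Bigl(1-a+\frac1q\Bigr)da=\frac\omega\xi\cdot\frac{2+(q-1)(1-\theta)}\theta .$$
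Finally, $\mathbb E\xi^{-1}=1/(N_M(1)-2)$ and $\mathbb E\omega\le\theta^{q'}\sum_{j>\ell}\varphi(\mu_j)$. Substitute these into (3). ∎

### B.4 Proof of Lemma 4

The proof combines the Jensen step from the analysis of the power scheme in [9] with the composition property behind [6, Proposition 4.1].

Let $M'$ result from $M$ by a stage with exponent $q'\ge q$ and Gaussian vector $g$. The function $F(y)$ has the sign of $\sum_i(\mu_i/y)^{q'}g_i^2/(\mu_i-y)$, and each term of this sum is nondecreasing in $q'$. By Lemma 2, $\mu_i(M')\le\mu_i(PMP)$ for all $i$, where $P$ projects out $M^{q/2}g$.

Unit vectors satisfy $(u^\top Mu)^q\le u^\top M^qu$. The Courant–Fischer theorem on the range of $P$ now gives
$$\mu_i(M')^q\le\mu_i(PM^qP)=\mu_i(M^q/g)\qquad\text{for all }i. \tag{7}$$

Fix $y$ and an integer $j$, and let $\psi_s(K)=\mathbb P(N_{K/\Omega}(y^q)\ge j)$, with $K/\Omega=K$ when $s=0$. By rotation invariance and monotonicity, $\psi_s$ is a nondecreasing function of the ordered eigenvalues of $K$. By (7) and composition,
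$$\mathbb E\,\psi_{s-1}\bigl((M')^q\bigr)\le\mathbb E\,\psi_{s-1}(M^q/g)=\psi_s(M^q).$$
Induction on $s$ proves the case $n_0=0$.

For general $n_0$, let $\mathcal U$ be the subspace associated with $M^q$ and $\Omega$. Then $N_{M^q/\Omega}(y^q)$ is the largest dimension of a subspace of $\mathcal U$ on which $M^q-y^qI$ is positive definite. Requiring orthogonality to the top $n_0$ eigenvectors lowers this dimension by at most $n_0$. On the remaining vectors, $M^{q/2}u=K^{1/2}u$. Thus $N_{M^q/\Omega}(y^q)\le n_0+N_{K/\Omega}(y^q)$. ∎

### B.5 Proof of Lemma 5

If $\delta s<2$, the bound exceeds $1$, so assume $\delta s\ge2$. Let
$$\mathcal T=\{K^{1/2}u:\ \|K^{1/2}u\|_2=1,\ x\|u\|_2^2\le1\}.$$
If $\|K/\Omega\|_2>x$, then $\Omega^\top z=0$ for some $z\in\mathcal T$. We may assume that $\mathcal T$ is nonempty. For $z=K^{1/2}u\in\mathcal T$, Cauchy–Schwarz in an eigenbasis of $K$ gives
$$\langle g,z\rangle^2\le\sum_i\frac{\mu_ig_i^2}{\mu_i+x}\cdot\sum_i(\mu_i+x)u_i^2\le\sum_i\frac{2\mu_ig_i^2}{\mu_i+x}.$$
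So the Gaussian width of $\mathcal T$ is at most $\sqrt{(1-\delta)s}$. Now
$$\sqrt{s-1}-\sqrt{(1-\delta)s}\ge\frac{\delta\sqrt s}2-\frac1{\sqrt s}\ge0 .$$
Fact 2 bounds the probability by $e^{-\delta^2s/8+\delta/2}\le2e^{-\delta^2s/8}$. ∎

### B.6 Proof of Lemma 6

Write $N=N_{K/\Omega}(16)$. Always $N\le N_K(1)\le s+S$, which settles the case $S\ge s$. Assume $S<s$, so that $N\le2s$. We bound $\mathbb P(N\ge1)$ in two ways.

First, $\mathbb P(N\ge1)\le2e^{-s/128}$. This is trivial for $s\le23$. Otherwise $D_K(16)\le s/2+(s+S)/8\le3s/4$, and Lemma 5 applies with $\delta=1/4$.

Second, $\mathbb P(N\ge1)\le s^2\sqrt S$. We may assume $S<1$. In an eigenbasis, split $K=\operatorname{diag}(K_1,K_2)$ after index $s$, and split the rows of $\Omega$ accordingly. Then $\operatorname{tr}K_2=S$. A unit vector $u\in\mathcal U$ satisfies $\Omega_1^\top K_1^{1/2}u_1=-\Omega_2^\top K_2^{1/2}u_2$. Hence
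$$u^\top Ku\le1+\frac{a^2}{\sigma_{\min}(\Omega_1)^2},\qquad a:=\|K_2^{1/2}\Omega_2\|_F .$$
So $N\ge1$ forces $\sigma_{\min}(\Omega_1)\le a$. In that case some column of the square matrix $\Omega_1$ lies within $a\sqrt s$ of the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$, so given $a$ this has probability at most $s^{3/2}a$. The claim follows from $\mathbb Ea\le\sqrt{sS}$.

Combining the two bounds, $\mathbb EN\le2s\,(2e^{-s/128})^{1/5}(s^2\sqrt S)^{4/5}\le C_1S^{2/5}$. ∎

## C Proof of Theorem 2

Here $q=2t-1$ and $p=q-1$. Asymptotic notation refers to $r\to\infty$ and may depend on $t$ and on a small fixed $\delta>0$.

### C.1 Simultaneous training

The case $r=1$ is trivial. Otherwise use the instance of Appendix A.2 with $\lambda_1=\lambda=r^{-1/q}$.

As in Lemma 1, Algorithm 2 projects the rows of $Y$ onto the range of $M_1^{t-1}Y^\top B^{(0)}$. Inside the $(r+1)$-dimensional range of $M_1$, this is the image under $M_1^{q/2}$ of a uniformly random hyperplane. Its unit normal $u$ therefore has the direction of $M_1^{-q/2}g$, with $g\in\mathbb R^{r+1}$ Gaussian. The squared error is
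$$u^\top M_1u=1-(1-\lambda)\frac{g_{r+1}^2}{g_{r+1}^2+\frac1r\sum_{i\le r}g_i^2}.$$
By convexity, the fraction has mean at most $\mathbb E[g_{r+1}^2/(g_{r+1}^2+g_1^2)]=1/2$. So the expected error is at least $(1+\lambda)/2$, while $\mathrm{OPT}_r=\lambda$. ∎

### C.2 Sequential training: lower bound

Use the chain (5) with $\lambda_1^{-p}=(1-\delta)p\ln r$. Choose $\eta>0$ so small that
$$\frac{1-\eta}{1+p\eta^p}>\frac{1-\delta}{1-\delta/2}.$$
Since $1-(1+z)^{-p}\ge pz/(1+pz)$ for $z\ge0$, inequality (5) gives
$$\lambda_k^{-p}-\lambda_{k+1}^{-p}\ge\frac{p(1-\eta)}{1+p\eta^p}\,\zeta_k\qquad\text{whenever }\lambda_k\le\eta .$$
By (6), the sum of $\zeta_k$ over the stages with $s_k>r^{\delta/2}$ is $(1-\delta/2)\ln r+O_{\mathbb P}(1)$. As $\lambda_k^{-p}$ stays positive, $\lambda_k$ exceeds $\eta$ during these stages with probability $1-o(1)$.

On that event, (5) gives
$$1-\lambda_{r+1}\le\exp\Bigl(-\eta^q\sum_{k:\,s_k\le r^{\delta/2}}\zeta_k\Bigr),$$
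which tends to $0$ in probability. Hence $\rho\ge(1-o(1))((1-\delta)p\ln r)^{1/p}$. Let $\delta\to0$. ∎

### C.3 Sequential training: upper bound

To obtain the leading constant, we let the level adapt to the run. If $T=0$, Theorem 4 gives $M_{r+1}=0$. So assume $T>0$, which implies $\operatorname{rank}M_k>s_k$. Let $\Lambda_s$ be the value of $\Lambda$ in Theorem 4 for $s$ stages with exponent $q$. By (2), $\Lambda_s=O(H_s^{1/p})$.

Fix $\delta\le1/(14p)$, and put $c=1/(1-7p\delta)$ and $s_*=\lceil\ln^2r\rceil$. Define weights by
$$w_{s_*}=(\ln r)^{1/(2p)},\qquad w_s=w_{s-1}\Bigl(1+\frac c{s\,w_{s-1}^p}\Bigr)\quad(s>s_*).$$
Then $w_s^p=w_{s-1}^p+cp/s+O(s^{-2})$, so $w_r=(1+o(1))(cp\ln r)^{1/p}$. For large $r$, also $w_{s_*}\ge\max\{6\Lambda_{s_*},2/\delta^2\}$.

Let $L_k'>0$ solve $D_{M_k}(L_k')=(1-\delta)s_k$, and let $L_k=\min_{i\le k}L_i'$. Set
$$V_k=\sum_{j>s_k}\min\{w_{s_k}\mu_j(M_k),L_k\},\qquad\tau=\min\{k:s_k=s_*\text{ or }V_k\ge\delta s_kL_k\}.$$
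At a given stage $k$, abbreviate $s=s_k$ and $\mu_j=\mu_j(M_k)$. Let $\ell-s$ be the number of $j>s$ with $w_s\mu_j\ge L_k$, and put $U=\sum_{j>\ell}\mu_j$. Then
$$V_k=(\ell-s)L_k+w_sU .$$

**Step 1: $\mathbb EV_\tau\le w_rT$.** Condition on $\mathcal F_k$ with $k<\tau$, and rescale so that $L_k=1$. We have $D_{M_k}(1)\ge(1-\delta)s$. The indices $j>s$ contribute at most $2V_k<2\delta s$ to this sum. Therefore
$$\sum_{i\le s}\frac{2\mu_i}{1+\mu_i}\ge(1-3\delta)s .$$
Put $c_i=\min\{\mu_i^p,1+2p\}$. For $y\ge0$ we have $y^p\ge1+p(y-1)\ge1+2p\frac{y-1}{y+1}$, and the last expression is at most $1+2p$. Hence $\sum_{i\le s}c_i\ge(1-6p\delta)s$. For large $r$, Fact 3 gives
$$\mathbb E\Bigl(\sum_{i\le s}\mu_i^pg_i^2\Bigr)^{-1}\le\frac cs .$$

If $0<y<\mu_\ell$ and $F(y)<0$, then $\sum_{j>\ell}\mu_j^qg_j^2/(y-\mu_j)>\sum_{i\le s}\mu_i^pg_i^2$. Apply (3) with $\varphi(y)=y$, and then Fact 1:
$$U':=\sum_{j>\ell-1}\mu_j(M_{k+1})\le U+\frac{\sum_{j>\ell}\mu_j^qg_j^2}{\sum_{i\le s}\mu_i^pg_i^2}.$$
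For $j>\ell$ we have $\mu_j<1/w_{s-1}$. The numerator and denominator are independent, so $w_{s-1}\mathbb EU'\le w_sU$. Since $L_{k+1}\le1$, we also have $V_{k+1}\le\ell-s+w_{s-1}U'$. Thus $V$ stopped at $\tau$ is a supermartingale, and $\mathbb EV_\tau\le V_1\le w_rT$.

**Step 2: the spectrum below $L_\tau$.** We claim that
$$\mathbb E\Bigl[\int_0^{L_\tau}N_{M_{r+1}}(x)\,dx\Bigm|\mathcal F_\tau\Bigr]\le(1+\delta)V_\tau. \tag{8}$$
Use the abbreviations above at $k=\tau$. If $s=s_*$, apply Theorem 4 to the remaining stages. By (4), the left side of (8) is at most $\sum_{j>s}\min\{L_\tau,6\Lambda_{s_*}\mu_j\}\le V_\tau$.

Otherwise $V_\tau\ge\delta sL_\tau$. Let $b=\lfloor\delta^2s\rfloor$, and apply Lemma 4 with exponent $1$ and $n_0=\ell-s+b$. The resulting $K$ has $\sum_{j>s-b}\mu_j(K)=U$. For large $r$, Fact 4 gives
$$\mathbb E\operatorname{tr}(K/\Omega)\le\frac{s-1}{b-1}U\le\frac2{\delta^2}U\le w_sU .$$
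So the left side of (8) is at most $n_0L_\tau+w_sU\le V_\tau+\delta^2sL_\tau\le(1+\delta)V_\tau$.

**Step 3: the spectrum above $L_\tau$.** Let $\mathcal B$ be the event that $\|M_{r+1}\|_2>L_k'$ for some $k$ with $s_k\ge s_*$. For each such $k$, condition on $\mathcal F_k$ and apply Lemma 4 (exponent $1$, $n_0=0$) and Lemma 5. A union bound gives $\mathbb P(\mathcal B)\le2re^{-\delta^2s_*/8}$, which decays faster than any power of $r$.

We have $L_\tau=L_k'$ for one such $k$, and $N_{M_{r+1}}(L_k')\le N_{M_k}(L_k')\le D_{M_k}(L_k')\le r$. Therefore
$$\int_{L_\tau}^\infty N_{M_{r+1}}(x)\,dx\le r\,\|M_{r+1}\|_2\,\mathbf 1_{\mathcal B}.$$
Theorem 4 gives $\mathbb P(\|M_{r+1}\|_2>x)\le(\Lambda_rT/x)^\alpha$, with $\alpha\ge6/5$. So the expectation of the right side is at most
$$r\int_0^\infty\min\{\mathbb P(\mathcal B),(\Lambda_rT/x)^\alpha\}\,dx\le6r\Lambda_r\,\mathbb P(\mathcal B)^{1/6}\,T=o(1)\,T .$$

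The three steps give $\mathbb E\operatorname{tr}M_{r+1}\le((1+\delta)w_r+o(1))T$, uniformly in the data. Let $\delta\to0$. ∎

## D Proofs of Corollary 1 and Theorem 3

### D.1 Proof of Corollary 1

*Upper bounds.* Suppose the numbers $u_k\ge1$ satisfy $\sum_k1/(u_ks_k)\le3$. Put $t_k=\lceil8(c+\ln u_k)/\varepsilon\rceil$ with $c=\max\{2,C\}$, and let $y_k=(q_k-1)\varepsilon/4\ge\varepsilon t_k/4$. Then
$$G(e^{-\varepsilon/4})\le\sum_k\frac{(1+y_k)e^{-y_k}}{s_k}\le2\sum_k\frac{e^{-\varepsilon t_k/8}}{s_k}\le6e^{-c}<1 .$$
So $\theta\ge e^{-\varepsilon/4}$, and also $q\ge8C/\varepsilon$. Theorem 1 gives $\rho\le e^{3\varepsilon/8}\le1+\varepsilon$. It remains to choose the $u_k$.

- For (a), take $u_k=r/s_k$. Then $\sum_k\ln u_k=\ln(r^r/r!)\le r$.
- For (b), take $u_k=H_r$.
- For (c), take $u_k=\ln(k+2)$, which does not depend on $r$. For every $r\ge1$, the terms with $k\le r/2$ contribute at most $1$ to $\sum_k1/(u_ks_k)$. The others contribute at most $H_r/\ln(r/2+2)\le2$.

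*Lower bounds.* The chain (5) is valid for all $t_k\ge1$. Starting it at $\lambda_1=1/(1+2\varepsilon)$ gives
$$\mathbb E(1-\lambda_{r+1})\le(1-\lambda_1)e^{-\Sigma},\qquad\Sigma:=\sum_k\frac{e^{-4\varepsilon t_k}}{s_k+1}.$$
Thus $\rho-1\ge2\varepsilon(1-e^{-\Sigma})$, and $\rho\le1+\varepsilon$ forces $\Sigma\le\ln2$. Let $\bar t$ be the mean of the $t_k$.

- For (a), Jensen's inequality gives $\Sigma\ge\frac r{r+1}e^{-4\varepsilon\bar t}$. So $\bar t=\Omega(1/\varepsilon)$.
- For (b), both $e^{-4\varepsilon t_k}$ and $1/(s_k+1)$ are nondecreasing in $k$. Chebyshev's sum inequality and Jensen's inequality give $\Sigma\ge e^{-4\varepsilon\bar t}\ln(r/2)$. So $\bar t=\Omega(\ln\ln r/\varepsilon)$.
- For (c), add the inequalities $\Sigma\le\ln2$ for all $r$ prefixes. For $k\le\lceil r/2\rceil$, the term $e^{-4\varepsilon t_k}$ receives a total coefficient of at least $\ln(r/4)$. The mean of these terms is therefore at most $2\ln2/\ln(r/4)\le2/3$. By Jensen's inequality, the mean of these $t_k$ is $\Omega(\ln\ln r/\varepsilon)$.
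- For (d), Theorem 2 forces $r^{1/(2t-1)}\le1+2\varepsilon$. So $t\ge\ln r/(4\varepsilon)$. ∎

### D.2 Proof of Theorem 3

In both cases, $\sigma_{\min}(X)\|W^\star-\widehat W\|_F\le\|(W^\star-\widehat W)X\|_F$. The noiseless claim then follows from $\mathrm{OPT}_r\le\sigma_{\max}(X)^2\sum_{j>r}\sigma_j(W^\star)^2$.

In the noisy case, $(W^\star-\widehat W)X=Z_{r+1}-\mathcal E\Pi$ has rank at most $2r$. Its squared Frobenius norm is therefore at most $4r(\|M_{r+1}\|_2+\|\mathcal E\Pi\|_2^2)$. Weyl's inequality gives $\mu_j(M_1)\le\|\mathcal E\Pi\|_2^2$ for $j>r$, and $\operatorname{rank}M_1\le\min(m,d)$. By Theorem 4 and (4),
$$\mathbb E\bigl[\|M_{r+1}\|_2\bigm|\mathcal E\bigr]\le6\Lambda\Bigl(\sum_{j>r}\mu_j(M_1)^\alpha\Bigr)^{1/\alpha}\le6\Lambda\min(m,d)^{1/\alpha}\|\mathcal E\Pi\|_2^2 .$$
Theorem 1 gives $\Lambda=O(\rho)$. Finally, $\|\mathcal E\Pi\|_2/\nu$ is distributed as the norm of an $m\times d$ Gaussian matrix, whose second moment is $O(m+d)$. ∎

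## E Supporting theorems and lemmas

**Fact 1 (Boole's identity; see [15]).** For finitely many reals $\mu_j$, weights $c_j\ge0$ and $D>0$, the set $\{y\in\mathbb R:\sum_jc_j/(y-\mu_j)>D\}$ has Lebesgue measure $\sum_jc_j/D$.

**Fact 2 (Gordon's escape theorem [16], with Gaussian concentration).** Let $\mathcal T$ be a nonempty compact subset of the unit sphere, with Gaussian width $w=\mathbb E\max_{z\in\mathcal T}\langle g,z\rangle\le\sqrt{s-1}$. If $\Omega$ is Gaussian with $s$ columns, then $\ker\Omega^\top$ meets $\mathcal T$ with probability at most $\exp(-(\sqrt{s-1}-w)^2/2)$.

Indeed, $\min_{z\in\mathcal T}\|\Omega^\top z\|_2$ is a 1-Lipschitz function of $\Omega$. By Gordon's inequality, its mean is at least $\mathbb E\chi_s-w\ge\sqrt{s-1}-w$.

**Fact 3.** If $c_i\in[0,b]$ and $\sum_ic_i>2b$, then $\mathbb E(\sum_ic_ig_i^2)^{-1}\le(\sum_ic_i-2b)^{-1}$.

*Proof.* The left side equals $\int_0^\infty\prod_i(1+2zc_i)^{-1/2}\,dz$. By concavity of the logarithm, $1+2zc_i\ge(1+2zb)^{c_i/b}$. Integrating the resulting bound gives the claim. ∎

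**Fact 4 ([9], the second-moment bound in the proof of Theorem 10.5).** Let $K$ be PSD, let $\Omega$ be Gaussian with $s$ columns, and let $b$ be an integer with $2\le b\le s-2$. Then
$$\mathbb E\operatorname{tr}(K/\Omega)\le\frac{s-1}{b-1}\sum_{j>s-b}\mu_j(K).$$
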